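# Approximate Recovery of Single-Domain Ising Models of Known Shape: Edge-by-Edge Thresholds and a Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the joint recovery of two bounded-degree ferromagnetic Ising models when the side information is their *shape*, that is, the pair of graphs up to a common relabeling of the $p$ nodes. The models are assumed to form a single magnetic domain. This holds for all graphs below the tree uniqueness threshold, and at every temperature for lattice boxes and locally tree-like regular expanders. Each edge is assigned a *strength*, the largest secret key capacity of a set of nodes containing it. Up to arbitrarily small fractions and margins, a list of $O(p)$ pairs computed from $n$ samples can capture precisely the edges whose strength exceeds $(\log p)/n$. This gives, for each such pair, the leading constant of the sample complexity of almost exact recovery. Under weak coupling it gives the entire distortion–sample curve. Below the uniqueness threshold, a lower bound is also proved for estimators built from interactions of up to $p^\beta$ nodes, for a small $\beta>0$. On $d$-regular pairs of logarithmic girth, such estimators need $d/2$ times the optimal sample size when the graphs are identical, and $d$ times when they are edge-disjoint.**

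## I. Introduction

A network is rarely learned without prior knowledge. One often has data from a second network on the same nodes, or knows the wiring pattern without knowing which measured variable sits where. The basic question is how many samples such knowledge saves, and on which edges.

Sihag and Tajer [1] posed this question for two Ising models that agree on a known cluster, allowing a prescribed number of edge errors. Their bounds, like the single-graph bounds in [2]–[4], concern the worst member of a class. For couplings of order $1/d$, where $d$ is the maximum degree, their necessary and sufficient conditions differ by a factor of at least order $d$. The similarity parameter does not appear in their scaling laws.

We answer the question for each pair of graphs separately. The decoder is told the pair up to a relabeling, which is the strongest side information that does not distinguish the labels within the cluster or within its complement. The degree bound and the coupling $\lambda$ are fixed.

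1. For single-domain models, we determine which edges can be found at each sample size, apart from an arbitrarily small fraction (Theorems 1 and 2). No homogeneity, separator or girth condition is needed. This determines the optimal edit distance to first order when $(2d-1)\tanh\lambda<1$, and within a factor $4d$ otherwise.
2. For $(d-1)\tanh\lambda<1$, estimators of low coordinate degree recover nothing until some *small* set of nodes has enough capacity (Theorem 3). On regular pairs of logarithmic girth that are identical or edge-disjoint, this bound is sharp and exhibits a gap (Corollary 2).

Matching a known graph to samples of a Markov random field was introduced in [5], which gives consistency conditions. The closest general recovery results concern graphs planted among independently observed pairs. In that setting, [6] obtains the whole error curve for graphs of growing average degree, [7] obtains the almost exact threshold for uniformly sparse families, and [8] proves low-degree bounds. In our problem the degrees are bounded and all pair statistics are dependent. Information thresholds also govern database alignment [9], and multivariate mutual information is used for matching and clustering in [10], [11].

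Several tools are borrowed. The capacity in (3) is from [12], [13], and its relation to optimal partitions is the subject of [14]. The random-order chain rule follows the area theorem [15] and the pinning argument of [16]. The monotone construction of the plus state follows [17]. The computational model follows [18], [19]. The main new steps are the saturation argument of Lemmas 4 and 5 and the transport argument of Section VI.

## II. Graph Model

Let $\mathcal H_1,\mathcal H_2$ be graphs on $V=\{1,\dots,p\}$ with maximum degree at most $d\ge2$. We call them *layers*, and call the pair a *shape*. Layer $\ell$ carries the laws

$$P_\ell(x)\propto\exp\Big(\lambda\sum_{\{u,v\}\in\mathcal H_\ell}x_ux_v\Big),\qquad P_\ell^+(x)\propto P_\ell(x)\exp\Big(p^{-1/2}\sum_ux_u\Big)\tag{1}$$

on $\{-1,1\}^V$, where $\lambda>0$. The data come from $P_\ell$. The vanishing field in $P_\ell^+$ only selects a phase. We consider sequences of shapes with $p\to\infty$, and logarithms are natural.

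Let $B_\ell(u,r)$ be the ball of radius $r$ in $\mathcal H_\ell$. Let $m^\ell_u(r)$ be the mean of $X_u$ under $P_\ell$ given that all spins outside this ball equal $+1$. Write $\bar X=p^{-1}\sum_uX_u$.

**Definition 1.** *A sequence of shapes is single-domain if*

$$\alpha(r)\triangleq\max_\ell\limsup_{p\to\infty}\Big(\frac1p\sum_um_u^\ell(r)-\mathbb E_{P_\ell}|\bar X|\Big)_+\longrightarrow0\quad\text{as }r\to\infty.\tag{2}$$

Thus the average spin attains the spontaneous magnetization, which may be zero. The condition is checked layer by layer and holds in the following cases.

1. *Any graph with $(d-1)\tanh\lambda<1$.* Here $m_u^\ell(r)\to0$ uniformly [20].
2. *Regular, locally tree-like edge expanders, at every $\lambda$.* Conditioned on positive magnetization, the model converges locally to the plus state of the tree [21].
3. *Boxes in $\mathbb Z^k$, $k\ge2$, at every $\lambda$.* In the ordered phase, $|\bar X|$ concentrates at the spontaneous magnetization [22]–[24]. Otherwise that magnetization is zero, including at criticality [25].

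## III. Problem Formulation

### A. Side Information

As in [1], the layers agree on a known cluster $V_c$ of size $\lfloor\eta p\rfloor$, with $\eta\in[0,1]$ fixed. Let $\Gamma$ be the group of permutations preserving $V_c$. The true edge sets are $E_\ell=\pi(\mathcal H_\ell)$ for an unknown $\pi\in\Gamma$. We call $u$ a *node* and $\pi(u)$ its *label*. The decoder knows the shape and receives $n$ independent samples from each relabeled model. Taking $\eta=0$ and $\mathcal H_2$ empty gives the single-graph problem.

### B. Recovery Criterion

The distortion is $\max_\ell|E_\ell\triangle\hat E_\ell|$, as in [1]. We take $\pi$ uniform on $\Gamma$. Average and maximal error probabilities have the same optimum, because a decoder can first relabel the data at random. We also consider *lists*, which are sets of label pairs computed from the samples.

### C. Edge Strength

Let $h_\ell(S)$ be the entropy of $X_S$ under $P_\ell^+$, and let $h=h_1+h_2$. For a partition $\mathcal P$, write $h[\mathcal P]=\sum_{C\in\mathcal P}h(C)$. Define

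$$\mathsf C(S)\triangleq\min_{\mathcal P}\frac{h[\mathcal P]-h(S)}{|\mathcal P|-1},\qquad \kappa(e)\triangleq\max_{S\supseteq e}\mathsf C(S),\tag{3}$$

where $\mathcal P$ ranges over partitions of $S$ into at least two blocks. The quantity $\mathsf C(S)$ is the secret key capacity of terminals observing the spins of $S$ [12], [13]. We call $\kappa(e)$ the *strength* of the edge $e$. Let $N_\ell(\rho)$ be the number of edges of layer $\ell$ with strength less than $\rho$.

## IV. Main Results

### A. Sufficient Conditions

**Theorem 1.** *Consider a single-domain sequence, fix $\rho,\epsilon,\delta>0$, and let $n\ge\rho^{-1}\log p$. There are a constant $K$, a list of at most $Kp$ pairs, and a decoder such that, for large $p$, the following hold with probability at least $1-\delta$.*

1. *The list contains all but $\epsilon p$ of the edges of strength at least $\rho+\epsilon$.*
2. *For both layers, $|E_\ell\triangle\hat E_\ell|\le 4d\,N_\ell(\rho+\epsilon)+\epsilon p$. If $(2d-1)\tanh\lambda<1$, the factor $4d$ can be replaced by $1$.*

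### B. Necessary Conditions

**Theorem 2.** *Consider a single-domain sequence, fix $\rho,\epsilon,\delta,K>0$, and let $n\le\rho^{-1}\log p$. For large $p$, any list of at most $Kp$ pairs and any decoder satisfy the following with probability at least $1-\delta$.*

1. *The list contains at most $\epsilon p$ edges of strength less than $\rho-\epsilon$.*
2. *For both layers, $|E_\ell\triangle\hat E_\ell|\ge N_\ell(\rho-\epsilon)-\epsilon p$.*

Theorem 2 applies in particular to the decoders of [1], which do not know the shape. Letting $\epsilon,\delta\to0$ in the two theorems gives the next statement.

**Corollary 1 (Optimal Sample Complexity).** *Consider a single-domain sequence and $n=\lceil\rho^{-1}\log p\rceil$. Let*

$$\kappa_*\triangleq\sup\{t:N_1(t)+N_2(t)=o(p)\}.$$

*Distortion $o(p)$ is achievable with vanishing error probability if $\rho<\kappa_*$, and is not if $\rho>\kappa_*$. Suppose also that $(2d-1)\tanh\lambda<1$ and that $\max_\ell N_\ell/p$ converges to a function continuous at $\rho$. Then the optimal distortion is $\max_\ell N_\ell(\rho)+o(p)$.*

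### C. Necessary Conditions for Low-Degree Estimators

The set that maximizes (3) may have linear size. We now ask what can be done by examining smaller sets. An *estimator of order $D$* is a family $(f_{ij})$ in which each $f_{ij}$ is a sum of arbitrary functions, each depending on the samples at $i$, $j$ and at most $D-2$ other labels. The estimator may depend on the shape. All polynomials of degree at most $D-2$ are included.

Let $P=P_1\otimes P_2$, and let $T(S)=|S|\log4-H_P(X_S)$ be the total correlation of $S$.

**Theorem 3.** *Let $(d-1)\tanh\lambda<1$ and $\rho>\epsilon>0$. There is $\beta>0$ with the following property. Suppose that $n\le\rho^{-1}\log p$, that $2\le D\le p^\beta$, and that*

$$T(S)\le(\rho-\epsilon)(|S|-1)\quad\text{whenever }1\le|S|\le D.\tag{4}$$

*Then, for each layer, every estimator of order $D$ satisfies*

$$\sum_{i<j}\mathbb E\big(f_{ij}-\mathbf 1\{\{i,j\}\in E_\ell\}\big)^2\ge(1-o(1))|E_\ell|.\tag{5}$$

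The zero estimator has error $|E_\ell|$, so (5) says that nothing is recovered. Let $I_\lambda=\lambda\tanh\lambda-\log\cosh\lambda$ be the mutual information across an isolated edge.

**Corollary 2 (Regular Pairs).** *Let $d\ge3$ and $(d-1)\tanh\lambda<1$. Suppose both layers are $d$-regular and their union, as a simple graph, has girth $\Omega(\log p)$. Let $n=\lceil\rho^{-1}\log p\rceil$.*

1. *All but $o(p)$ edges have strength $dI_\lambda+o(1)$, however many edges are shared.*
2. *Put $I'=2I_\lambda$ if the layers are identical and $I'=I_\lambda$ if they are edge-disjoint. If $\rho>I'$, then (5) holds for order $p^\beta$, for some $\beta>0$. If $\rho<I'$, an estimator of order $2$ that ignores the shape has error $o(p)$.*

**TABLE I.** Thresholds for $n/\log p$ under the assumptions of Corollary 2.

| Layers | Unrestricted decoder, shape known | Order $p^{o(1)}$, shape known | Correlation thresholding suffices above |
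|---|---|---|---|
| Identical | $1/(dI_\lambda)$ | $1/(2I_\lambda)$ | $1/(2I_\lambda)$ |
| Edge-disjoint | $1/(dI_\lambda)$ | $1/I_\lambda$ | $1/I_\lambda$ |

For these pairs, shared edges give no further advantage to an unrestricted decoder that knows the shape. Low-order estimators benefit from shared edges and gain nothing from the shape.

## V. Proofs of Theorems 1 and 2

Constants depend only on $d,\lambda,\rho$ unless indicated, and $o(\cdot)$ refers to $p\to\infty$ with all other parameters fixed. Let $X$ be the array of samples indexed by nodes, with one row for each sample of each layer. The observed array is $Y$, where $Y_{t,\pi(u)}=X_{t,u}$.

Two facts hold under $P_\ell$ and $P_\ell^+$, conditionally on any values of any other spins.

- **(F1)** A spin takes each value with probability at least $c_0>0$.
- **(F2)** The endpoints of an edge have covariance and mutual information at least $c_1>0$.

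For (F2), the FKG inequality makes the odds ratio at least $1$ when the edge is deleted, and restoring the edge multiplies it by $e^{4\lambda}$. Call a function *Lipschitz* if flipping one spin changes it by $O(1)$. By (F1), logarithms of marginal probabilities are Lipschitz.

### A. Comparison with the Plus State

Fix a layer and omit its index. Write $\mathbb E^+$ for expectation under $P^+$. By symmetry and Chebyshev's association inequality,

$$\mathbb E^+\bar X=\frac{\mathbb E[|\bar X|\sinh(\sqrt p|\bar X|)]}{\mathbb E\cosh(\sqrt p|\bar X|)}\ge\mathbb E|\bar X|-p^{-1/2}.$$

On a fixed ball, the conditional laws of $P$ and $P^+$ given the exterior differ by $o(1)$. Hence $\Delta_u(r)\triangleq m_u(r)-\mathbb E^+X_u\ge-o(1)$, and

$$\sum_u|\Delta_u(r)|\le(\alpha(r)+o(1))p.\tag{6}$$

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent samples of $P$, with $n\ge1$. Let $\sigma_t\in\{\pm1\}$ be the sign of $\bar X_t$. If $\mathcal F$ is a family of Lipschitz functions with $\log|\mathcal F|=o(np)$, then*

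$$\mathbb E\max_{f\in\mathcal F}\Big|\frac1n\sum_tf(\sigma_tX_t)-\mathbb E^+f\Big|=o(p).$$

*Proof.* Fix $r$ and color the graph properly with $d+1$ colors. Run a fixed number of heat-bath sweeps, color by color. Use the same independent uniform variables to run from all minus, from a sample of $P$, and from all plus. The outcomes satisfy $\xi^-\le X\le\xi^+$, where $X\sim P$ and $-\xi^-$ has the law of $\xi^+$.

Freezing the exterior of a ball shows that $\mathbb E\xi_u^+\le m_u(r)+1/r$ after $O_r(1)$ sweeps. Each uniform variable affects $O_r(1)$ coordinates, so the averages of $\xi^\pm$ concentrate. With $\sigma$ the sign of $\bar X$, the expected Hamming distance between $X$ and $\xi^\sigma$ is therefore

$$\tfrac p2\,\mathbb E[\sigma\bar\xi^\sigma-|\bar X|]\le(\alpha(r)+1/r+o(1))p.$$

The stationary chain for $P^+$, driven by the same variables, ends below $\xi^+$ except at $o(p)$ coordinates in expectation. By (6), its distance from $\xi^+$ obeys the same bound.

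Take $n$ independent copies of this construction. Apply McDiarmid's inequality with a union bound over $f\in\mathcal F$ and $s\in\{\pm1\}^n$. It shows that $n^{-1}\sum_tf(s_t\xi_t^{s_t})$ is uniformly within $o(p)$ of $\mathbb Ef(\xi^+)$, in expectation. Now let $r\to\infty$. ∎

### B. Optimal Partitions

For partitions of $V$, let $\Phi_\rho(\mathcal P)=h[\mathcal P]-\rho|\mathcal P|$, and let $\Phi^*_\rho$ be its minimum. Call an edge *internal* if it lies within a block.

**Lemma 2.** *Let $0<\epsilon\le1$ and $\Phi_\rho(\mathcal R)=\Phi_\rho^*+J$. Then $O(J/\epsilon)$ edges of strength at least $\rho+\epsilon$ are not internal to $\mathcal R$, and $O(J/\epsilon)$ edges of strength less than $\rho-\epsilon$ are internal.*

*Proof.* Suppose a coarsening $\mathcal P'$ of $\mathcal P$ creates $N$ new internal edges. Expand both entropies by the chain rule in a fixed order. By (F2), each later endpoint of a new internal edge contributes at least $c_1$ to the difference. Thus

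$$h[\mathcal P]-h[\mathcal P']\ge c_1N/(2d).\tag{7}$$

If a set $S$ meets $j$ blocks, merging them lowers $h[\cdot]$ by at least $(j-1)\mathsf C(S)$, by data processing. Starting from $\mathcal R$, merge along every $S$ with $\mathsf C(S)\ge\rho+\epsilon$. Suppose this lowers the number of blocks by $j$ and the entropy by $L$. Then $L\ge(\rho+\epsilon)j$ and $L-\rho j\le J$. Hence $L=O(J/\epsilon)$, and (7) gives the first claim.

Next let $\mathcal R'$ minimize $\Phi_{\rho-\epsilon}$ among the refinements of $\mathcal R$. Each of its nonsingleton blocks has capacity at least $\rho-\epsilon$, since otherwise it could be split. Put $j=|\mathcal R'|-|\mathcal R|$ and $L=h[\mathcal R']-h[\mathcal R]$. Then $\rho j-J\le L\le(\rho-\epsilon)j$, so again $L=O(J/\epsilon)$. Now (7) gives the second claim. ∎

**Lemma 3.** *If $n\rho=(1+o(1))\log p$, then $H(Y)\le p\log p+n\Phi_\rho^*+o(np)$.*

*Proof.* Let $\mathcal P$ be a minimizer and fix $k$. We describe a code for $Y$.

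List all labels of the blocks with more than $k$ nodes. For each other block $C$, choose a first node. Also choose, from a finite family depending on $k$, a law that is pointwise at least $e^{-1/k}$ times the marginal of $P_1^+\otimes P_2^+$ on $C$. With $O_k(p)$ nats, state which labels are first, together with their block sizes and laws. Then list the remaining labels of these blocks, in the order of their first labels. The labels cost at most $(p-|\mathcal P|+p/k)\log p$.

Finally, send the signs of the rows and encode the sign-corrected samples block by block. Use the chosen laws for small blocks and the exact marginals for large ones. By Lemma 1, this costs at most $n(h[\mathcal P]+p/k+o(p))$ on average. Let $k\to\infty$. ∎

### C. A Saturated List

Call two labels *$r$-close* if their nodes are within distance $r$ in one of the layers.

**Lemma 4.** *Fix $r,K,\delta'$ and let $n=\lceil\rho^{-1}\log p\rceil$. For some $n'\in[n,n+o(n)]$, there is a graph $F$ on the labels, of degree $O_{r,K,\delta'}(1)$ and determined by $n'$ samples, with these properties.*

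1. *Any randomized list $L$ computed from these samples with $\mathbb E|L|\le Kp$ contains, on average, at most $\delta'p$ pairs that are $r$-close and not in $F$.*
2. *$H(F\mid\pi)=o(p\log p)$.*
3. *$H(F)\ge(p-\mathbb E\,c(F))\log p-o(p\log p)$, where $c(F)$ is the number of components.*

*Proof.* Given $L$, delete all pairs touching a label of list degree above a constant $K_1$. For large $K_1$, this loses at most $\delta'p/4$ close pairs on average. The randomization can then be fixed at its best value. It therefore suffices to consider deterministic lists of degree at most $K_1$.

Let $m=\lceil\sqrt{\log p}\rceil$ and $L_0=\emptyset$. Suppose such a list, computed from $n+(j+1)m$ samples, adds more than $\delta'p/2$ close pairs to $L_j$ on average. Then let $L_{j+1}$ be its union with $L_j$. There are $O_r(p)$ close pairs, so the process stops at a bounded index $j$. Put $n'=n+(j+1)m$.

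The list $L_j$ does not use the last $m$ samples, and we use them to filter it. Conditioning on $X_v$ and applying FKG gives

$$\mathrm{Cov}^+(X_u,X_w)\ge\mathrm{Cov}^+(X_u,X_v)\,\mathrm{Cov}^+(X_v,X_w).$$

So a close pair has covariance at least $c_1^r$ in some layer. Let $F$ consist of the pairs of $L_j$ whose sign-corrected empirical covariance exceeds $c_1^r/2$ in some layer.

Lemma 1 with $n=1$ and Kantorovich duality couple $\sigma X$ to a sample of $P^+$ with $o(p)$ expected disagreements. Their covariances thus agree up to $o(1)$ outside a set of $o(p)$ nodes. The filter therefore loses only $o(p)$ close pairs on average, which proves 1.

If $v\notin B_\ell(u,r')$, conditioning on the exterior of this ball gives $|\mathrm{Cov}^+(X_u,X_v)|\le2\Delta_u(r')+o(1)$. By (6) and the degree bound, the expected number of pairs of $F$ that are not $r'$-close is at most $K_2(\alpha(r')+o(1))p$, where $K_2$ does not depend on $r'$.

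Given $\pi$, the $r'$-close pairs of $F$ cost $O_{r'}(p)$ nats to describe, and the others cost $O(\log p)$ each. Letting $r'\to\infty$ proves 2.

Given $F$, describe $\pi^{-1}$ along a spanning forest. Each root, and each forest edge that is not $r'$-close, costs $\log p$. Everything else costs $O_{r'}(p)$ in total. Hence $H(\pi\mid F)\le\mathbb E\,c(F)\log p+o(p\log p)$. Since $H(\pi)\ge p\log p-O(p)$, property 3 follows. ∎

### D. The Matching Entropy Bound

Fix a small $\zeta>0$. Let $\mathcal R$ be the partition into the components of $\pi^{-1}(F)$, except that all components with more than $1/\zeta$ nodes are merged into one block $C_\infty$. Let $N^\circ$ count the internal edges whose label pairs are not in $F$.

**Lemma 5.** *Choose $r$ large, then $K$ large and $\delta'$ small, depending on $\zeta$. For large $p$, the array $Y$ of $n'$ samples satisfies*

$$H(Y\mid F)\ge n'\big(\mathbb E\,h[\mathcal R]+(c_1/d)\,\mathbb EN^\circ-O(\zeta)p\big).$$

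The idea is that the best predictor of a spin is sensitive to only a few labels. These labels form a list, so by saturation the predictor makes almost no use of nearby nodes outside $F$.

*Proof.* Put $k=\lceil1/\zeta\rceil$. Choose $r_0$ with $k\log(1/\zeta)\alpha(r_0)\le\zeta$, and let $r=kr_0$. Let $b$ bound the size of a ball of radius $r$. Take $K\ge b^2\zeta^{-4}$ and $\delta'\le\zeta^{2b+2}$.

*Step 1: a random order.* Given $F$, assign independent times to the labels. Outside $\pi(C_\infty)$, the time is uniform on $[0,1]$. Inside, it is uniform on $[0,\zeta]$ with probability $1-\zeta$, and uniform on $[0,1]$ otherwise. All densities lie in $[\zeta,1/\zeta]$. The same times are used for every row.

Let $A^i$ be the set of predecessors of label $i$. We use the same notation for nodes. Call $i$ *central* if its time lies in $[\zeta^2,1-\zeta]$, which fails with probability $O(\zeta)$. At a central time, each other label has appeared with probability in $[\zeta^2,1-\zeta^2]$. Prescribing the membership of $b$ labels in $A^i$ therefore inflates probabilities by at most $\zeta^{-2b}$.

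Fix a row $t$ of layer $\ell$, and write $y=Y_t$ and $x=X_t$. Let $q_i(\cdot\mid A)$ be the law of $y_i$ given $(y_A,F,Y_{<t})$. Then

$$H(y\mid F,Y_{<t})=\sum_i\mathbb E[-\log q_i(y_i\mid A^i)].\tag{8}$$

*Step 2: discarding unlisted nearby nodes.* Reveal the labels other than $i$ in time order. The resulting values of $q_i(1\mid\cdot)$ form a martingale in $[0,1]$, so their squared increments have total mean at most $1$. The laws of $A^i\setminus j$ and $A^j\setminus i$ differ by a factor of at most $\zeta^{-2}$. Hence

$$\sum_{j\ne i}\mathbb E\big(q_i(1\mid A^i\cup j)-q_i(1\mid A^i\setminus j)\big)^2\le\zeta^{-2}.$$

List the pairs for which this difference exceeds $\zeta/b$ in absolute value. This list is computed from the data and independent randomness, and has expected size at most $Kp$. So Lemma 4 applies to it.

For $i=\pi(u)$, let $B=B_\ell(u,r)$, and let $F_u$ consist of the nodes of $B$ whose labels are joined to $i$ in $F$. Remove the labels of $B\setminus F_u$ from $A^i$ one at a time, and call the resulting predictor $q'_u$. By Step 1 and Lemma 4, the expected number of central $u$ for which $q'_u$ differs from $q_i(\cdot\mid A^i)$ by more than $\zeta$ is at most $2\zeta^{-2b}\delta'p\le2\zeta^2p$.

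Set $\tilde q_u=(1-2\zeta)q'_u+\zeta$. When the difference is at most $\zeta$, we have $\tilde q_u\ge(1-2\zeta)q_i(\cdot\mid A^i)$. We always have $\tilde q_u\ge\zeta$. Thus (8) is at least

$$\mathbb E\sum_{u\text{ central}}[-\log\tilde q_u(x_u)]-O(\zeta)p.\tag{9}$$

Given $\pi$, $F$, the earlier rows and the times, $\tilde q_u$ depends on $x$ only through $x_{A^u\setminus B}$ and $x_{A^u\cap F_u}$.

*Step 3: removing the dependence on $F$.* Let $\mu_t$ be the law of $x$ given $(\pi,F,X_{<t},\sigma_t)$. Then

$$\sum_t\mathbb E\,\mathrm{KL}(\mu_t\|P_\ell)\le H(F\mid\pi)+2n'\log2=o(n'p).$$

Expand this divergence by the chain rule in the random order. For central $u$, also expand the conditional divergence of $x_B$ given $x_{A^u\setminus B}$, in a fixed order on $B$. The term for $w\in B$ conditions on $(A^u\setminus B)\cup B_{<w}$. On the central event, the law of this set is at most $\zeta^{-2b-2}$ times the law of $A^w$.

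The conditional divergences therefore sum over $u$ to at most $b\zeta^{-2b-2}\mathrm{KL}(\mu_t\|P_\ell)$ on average. By Pinsker's inequality, we may compute means of bounded functions of $x_B$ under the *ideal law* $P_\ell(\cdot\mid x_{A^u\setminus B})$, treating $F$ and $\sigma_t$ as constants. The total error over $t$ and $u$ is $o(n'p)$.

*Step 4: the large block.* Let $\chi_u=1$ if $A^u$ contains a neighbor of $u$ in layer $\ell$ that lies in the block of $u$ but not in $F_u$, and let $\chi_u=0$ otherwise. The predictor $\tilde q_u$ ignores such a neighbor. By (F2), the ideal mean of $\log[P_\ell(x_u\mid x_{A^u})/\tilde q_u(x_u)]$ is at least $c_1\chi_u$.

Let $A_0$ be the set of nodes with time below $\zeta$. By (F1),

$$\sum_{u\in C_\infty}-\log P_\ell(x_u\mid x_{A^u})\ge-\log P_\ell(x_{C_\infty})-O(|A_0\triangle C_\infty|),$$

and $\mathbb E|A_0\triangle C_\infty|\le\zeta p$. Apply Lemma 1 to the $2^p$ sign-invariant functions $-\log P_\ell(x_C)$, whose means under $P_\ell^+$ are at least $h_\ell(C)$. Averaged over the rows of layer $\ell$, the block $C_\infty$ contributes to (9) at least

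$$\mathbb E\Big[h_\ell(C_\infty)+c_1\sum_{u\in C_\infty}\chi_u\Big]-O(\zeta)p.$$

*Step 5: the small blocks.* Let $u$ lie in another block $C$, and put $S=A^u\cap F_u\subseteq C$. Since $|S|<k$, there is $0\le j<k$ such that no node of $S$ is at distance in $(jr_0,(j+1)r_0]$ from $u$. Let $B'=B_\ell(u,(j+1)r_0)$ and $S'=(S\cap B')\cup\{u\}$. Every $v\in S'$ has $B_\ell(v,r_0)\subseteq B'$.

Under the ideal law, condition further on all spins outside $B'$. Then $\tilde q_u$ depends only on $x_{S'\setminus u}$. The law of $\sigma_tx_{S'}$ is stochastically dominated by the plus-boundary law on $B'$, whose means are at most $m_v(r_0)$. Up to $o(1)$, the same holds for the marginal of $P_\ell^+$.

By monotone coupling, the total variation distance between the law of $\sigma_tx_{S'}$ and that marginal is at most $o(1)$ plus the conditional mean of

$$R_{t,u}=\sum_{v\in S'}\big(m_v(r_0)-\sigma_tx_v+\Delta_v(r_0)\big).$$

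Consequently, the ideal mean of $-\log\tilde q_u(x_u)+\log(1/\zeta)R_{t,u}$ is, up to $o(1)$, at least

$$h_\ell(u\mid S'\setminus u)\ge h_\ell(u\mid S)\ge h_\ell(u\mid A^u\cap C)+c_1\chi_u.$$

The conditional entropies on the right sum over $u\in C$ to $h_\ell(C)$.

It remains to bound the corrections $R_{t,u}$. Apply Lemma 1 to the $2^p$ linear functions with coefficients $\pm1$. Over the rows of layer $\ell$, it gives

$$\mathbb E\sum_v\Big|\frac1{n'}\sum_t\sigma_tX_{t,v}-\mathbb E^+X_v\Big|=o(p).$$

Each $v$ belongs to $S'$ for at most $k$ nodes $u$, and $S'$ does not depend on $t$. By (6), the corrections total at most $2k\log(1/\zeta)(\alpha(r_0)+o(1))n'p=O(\zeta)n'p$.

Noncentral nodes cost a further $O(\zeta)n'p$. Finally, the later endpoint of each unlisted internal edge has $\chi_u=1$, so the $\chi_u$ sum over both layers to at least $N^\circ/d$. Adding Steps 4 and 5 proves the lemma. ∎

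### E. Completion of the Proofs

Since $F$ is a function of $Y$, we have $H(Y)=H(F)+H(Y\mid F)$. Also $c(F)\le|\mathcal R|+\zeta p$. Lemmas 3–5 therefore give

$$\mathbb E[\Phi_\rho(\mathcal R)-\Phi_\rho^*]+(c_1/d)\,\mathbb EN^\circ=O(\zeta)p.\tag{10}$$

Both terms are nonnegative, and every edge listed in $F$ is internal. By Lemma 2, on average $F$ misses $O(\zeta p/\epsilon)$ edges of strength at least $\rho+\epsilon$, and contains $O(\zeta p/\epsilon)$ edges of strength less than $\rho-\epsilon$.

*Theorem 2.* By Lemma 4, a list of size at most $Kp$ has on average at most $\delta'p$ edges outside $F$. Take $\zeta$ small and apply Markov's inequality to obtain part 1. For part 2, apply part 1 to $\hat E_\ell$ when $|\hat E_\ell|\le dp$. A larger estimate already has more than $dp/2\ge|E_\ell|$ errors.

*Theorem 1.* Construct $F$ with $\rho+\epsilon/2$ in place of $\rho$, and use the margin $\epsilon/2$. Markov's inequality gives part 1. An unbounded number of samples remain unused.

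With these, label $i$ keeps an $F$-neighbor $j$ in layer $\ell$ if their empirical mutual information, given the other $F$-neighbors of $i$, exceeds $c_1/2$. If more than $d$ qualify, it keeps none. Output all pairs kept by an endpoint.

If all true neighbors of $i$ are listed, the Markov property and (F2) show that $i$ finds them exactly with probability $1-o(1)$. There are at most $2|E_\ell\setminus F|$ other labels, and each accounts for at most $2d$ errors. This gives the factor $4d$.

Now suppose that $(2d-1)\theta<1$, where $\theta=\tanh\lambda$. Edges have correlation at least $\theta$ by Griffiths' inequality. Fisher's bound [26] states that a correlation is at most the sum of $\theta^{\text{length}}$ over the self-avoiding paths joining the two nodes. For a nonedge, this is at most

$$\sum_{j\ge2}d(d-1)^{j-2}\theta^j=\frac{d\theta^2}{1-(d-1)\theta}<\theta.$$

Thresholding fresh empirical correlations thus recovers $E_\ell\cap F$ with $o(p)$ expected errors. ∎

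## VI. Proofs of Theorem 3 and Corollary 2

We now pair the samples of the two layers. An array has $n$ rows over the group $\mathcal A=\{\pm1\}^2$, and $P$ is invariant under multiplying a whole row by an element of $\mathcal A$. Distances refer to the union graph. Constants may also depend on $\epsilon$ and $\eta$.

On the self-avoiding walk tree [20], the log-odds recursion is $\tanh\lambda$-Lipschitz in each child. Hence there is $\omega(r)=O(e^{-cr})$, with $c>0$, such that

$$|\log P(x_u\mid x_S)-\log P(x_u\mid x_{S'})|\le\omega(r)\tag{11}$$

whenever $S'\subseteq S\not\ni u$ and no node of $S\setminus S'$ is within distance $r$ of $u$. A set is *$R$-separated* if its nodes are at pairwise distances greater than $R$. Put $\rho'=\rho-\epsilon/2$.

### A. A Moment Bound

**Lemma 6.** *Under (4), there are constants $s\in(0,1]$ and $R_0$ with the following property. If $W$ is $R_0$-separated, $S\cap W=\emptyset$ and $|S\cup W|\le D$, then for every $x_W$,*

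$$\mathbb E\big[(4^{|S|}P(X_S\mid x_W))^s\mid X_W=x_W\big]\le e^{s\rho'|S|}.$$

*Proof.* Choose $r$ with $\omega(r)\le\epsilon/8$, and order $W\cup S$ with $W$ first. For $u\in S$, let $\psi_u=\log(4P(x_u\mid x_{S_u}))$, where $S_u$ is the set of predecessors within distance $r$. By (11),

$$\log(4^{|S|}P(x_S\mid x_W))\le\sum_{u\in S}\psi_u+\epsilon|S|/8.$$

Link nodes of $W\cup S$ at distance at most $r$. For each resulting component $G$, the chain rule and (4) give

$$\sum_{u\in G\cap S}\mathbb E\psi_u\le T(G)\le(\rho-\epsilon)(|G|-1).$$

If $|G\cap W|\le1$, then $|G|-1\le|G\cap S|$. Otherwise, the disjoint balls of radius $R_0/2$ around the nodes of $G\cap W$ each contain at least $R_0/(2r)-1$ nodes of $G\cap S$. For large $R_0$, it follows that $\sum_u\mathbb E\psi_u\le(\rho-7\epsilon/8)|S|$.

Choose $r'\gg r$ and require $R_0>2r'$. Split $S$ into a bounded number $k$ of $(2r'+1)$-separated classes. For one class, condition on $x_W$ and on the exterior of its balls of radius $r'$. Its variables $\psi_u$ are then independent and bounded.

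Each ball contains at most one node of $W$. By group invariance, conditioning on that node alone does not change the mean of $\psi_u$. By (11), the conditional means are thus within $\epsilon/8$ of $\mathbb E\psi_u$ when $r'$ is large. Hoeffding's lemma within classes and Hölder's inequality across them give

$$\log\mathbb E\big[e^{s\sum_u\psi_u}\mid x_W\big]\le s(\rho-3\epsilon/4)|S|+O(s^2k)|S|.$$

Take $s$ small. ∎

### B. Proof of Theorem 3

The proof moves the values seen by an estimator to distant nodes and repairs the surrounding entries one at a time. Each repair introduces one more discrete derivative, and derivatives of sufficiently high order vanish.

*Step 1: derivatives at separated nodes.* Write $(Y\circ\varphi)_{t,i}=Y_{t,\varphi(i)}$. Averaging over $\Gamma$ preserves the order and does not increase the error. We may therefore assume that $f_{ij}(Y\circ\varphi)=f_{\varphi(i)\varphi(j)}(Y)$ for $\varphi\in\Gamma$, and take $\pi$ to be the identity. We may also assume that the error is at most $|E_\ell|$, so that $\sum_{u\ne v}\mathbb Ef_{uv}(X)^2\le4dp$. It suffices to prove that $f_{uv}(X)\to0$ in probability, uniformly in $u,v$.

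For a *direction* $\gamma=(t,\xi)$ with $\xi\in\mathcal A$, let $\nabla_{w,\gamma}g$ be the change in $g$ when entry $(t,w)$ is multiplied by $\xi$. For a tuple $W=(w_1,\dots,w_k)$ of distinct nodes and given directions, put

$$g_W=\nabla_{w_3,\gamma_3}\cdots\nabla_{w_k,\gamma_k}f_{w_1w_2}.$$

This vanishes when $k>D$.

Choose $R\ge R_0$ with $2nD\omega(R)\le\log2$. We can do so with all balls of radius $R$ having at most $b=(D\log p)^{O(1)}$ nodes. Greedily choose an $R$-separated set $\mathcal I$ with $\Omega(p/b)$ nodes in each nonempty set among $V_c$ and $V\setminus V_c$.

Given the other columns, those in $\mathcal I$ are independent. Let $\mathbb E_w$ average over column $w$. Then $\nabla_{w,\gamma}=\nabla_{w,\gamma}(1-\mathbb E_w)$, and $\nabla_{w,\gamma}$ has bounded $L^2$ norm by (F1). The Efron–Stein decomposition of $f_{w_1w_2}$ has degree at most $D$. For fixed directions, this gives

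$$\sum_{W'\in\mathcal I^k\text{ distinct}}\mathbb E\,g_{W'}(X)^2\le4dp\,O(D)^{k-2}.$$

Hence, for each $W$ with $k\le D$, there is a tuple $W'$ in $\mathcal I$ with the same pattern of membership in $V_c$ such that

$$\mathbb E\,g_{W'}(X)^2\le O(Db)^kp^{1-k}.\tag{12}$$

*Step 2: standard rows.* Call a law $\nu$ on $\mathcal A^j$ *flat* if $\sum_y\nu(y)(4^j\nu(y))^s\le e^{s\rho'(j-1)}$. For $W\subseteq U\subseteq V$, call a row law *$(W,U)$-standard* if it is the law of $x\circ\varphi$, where:

- $\varphi\in\Gamma$ fixes every point outside $U$;
- for some nonempty $W_0\subseteq W$, the set $\varphi(W_0)$ is $R$-separated and $x_{\varphi(W_0)}$ has a flat law;
- the rest of $x$ is drawn from $P(\cdot\mid x_{\varphi(W_0)})$.

By Lemma 6, the marginal of a standard row on $W$ is flat when $|W|\le D$. The law $P$ is $(W,W)$-standard, with $\varphi$ the identity and $W_0$ a singleton.

Let $M_0=(n+1)Db$, $M=4n(D+1)M_0$ and $\tau_k=(2M)^{1-k}$. Define $Q_k$ as the supremum of

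$$\mathbb P\big[\max_{\tilde Y}|g_W(\tilde Y)|>\tau_k\big].$$

The supremum is over $k$-tuples $W$, directions, sets $U\supseteq W$ with $|U|\le kM_0$, rows $t^*$, and arrays $Y$ with independent $(W,U)$-standard rows. The maximum is over arrays $\tilde Y$ that differ from $Y$ only in row $t^*$ and columns $U\setminus W$. We have $Q_{D+1}=0$, and we must show that $Q_2\to0$.

*Step 3: transport.* Fix such a choice, with row laws $\mu_t$ and permutations $\varphi_t$. Take $W'$ from (12). Choose $\varphi'\in\Gamma$ that maps $W$ to $W'$ in order and fixes all points outside $W\cup W'$. Let $\nu_t$ be the marginal of $\mu_t$ on $W$. Let $\mu'_t$ be the standard law defined by $\varphi'$, $W_0=W$ and $\nu_t$.

Obtain $U'$ from $U$ by adding the $R$-neighborhoods of $W'$ and of all the sets $\varphi_t(W)$. Then $|U'|\le(k+1)M_0$. By (11), under both $\mu_t$ and $\mu_t'$, the law of the entries in $W\cup(V\setminus U')$ is within a factor $e^{k\omega(R)}$ of $\nu_t\otimes P_{V\setminus U'}$.

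Keep these entries of $Y$, and redraw the others from the conditional laws of the $\mu'_t$. Call the result $Y'$. Any array that takes specified rows from $Y'$ and the rest from $Y$ has law at most twice the corresponding product of standard laws.

Pass from $\tilde Y$ to $Y'$ one entry at a time, row by row, starting with $t^*$. A step at $(t,w)$ changes $g_W$ by $\nabla_{w,(t,\xi)}g_W$ for some $\xi$. This derivative is evaluated at an array that differs from one of the mixed arrays only in row $t$ and columns $U'\setminus W$.

Under a standard law, entry $(t,w)$ takes any prescribed value with conditional probability at least $c_0^2$. Removing this entry from the maximization thus costs a factor of at most $c_0^{-2}$, and leaves an event of the kind defining $Q_{k+1}$. There are at most $M$ triples $(t,w,\xi)$, and $M\tau_{k+1}=\tau_k/2$. Therefore

$$Q_k\le2Q'_k+2c_0^{-2}MQ_{k+1},\tag{13}$$

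where $Q'_k$ is the supremum, over the choices above, of the probability that $|g_W|>\tau_k/2$ under $\bigotimes_t\mu'_t$.

*Step 4: change of measure.* Under $\bigotimes_t\mu_t'$, the array is $X'\circ\varphi'$, and $g_W$ equals $g_{W'}(X')$. By (11), the density of $X'$ relative to $P^{\otimes n}$ is at most $2\Lambda$, where $\Lambda=\prod_t4^k\nu_t(X'_{t,W'})$.

Put $a=\epsilon/(4\rho)$, so that $n\rho'\le(1-2a)\log p$. By flatness and Markov's inequality, $\Lambda$ exceeds $p^{(1-a)(k-1)}$ with probability at most $p^{-sa(k-1)}$. On the complementary event, use (12). This gives

$$Q'_k\le p^{-sa(k-1)}+8\tau_k^{-2}\,O(Db)^k\,p^{-a(k-1)}.$$

The quantities $D$, $b$ and $M$ are $p^{O(\beta)}$. For small $\beta$, iterating (13) yields

$$Q_2\le2\sum_{k=2}^D(2c_0^{-2}M)^{k-2}Q'_k=o(1).$$

Since $\tau_2\to0$, the theorem follows. ∎

### C. Proof of Corollary 2

By (11) and the girth assumption, the marginal of $P$ on any ball of fixed radius is within $o(1)$ of the model on that ball alone, which is a tree. Let $I'=2I_\lambda$ if some edge is shared, and $I'=I_\lambda$ otherwise. We claim that for each $\epsilon>0$ there is $\beta>0$ such that, for large $p$,

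$$T(S)\le(I'+\epsilon)(|S|-1)\quad\text{whenever }1\le|S|\le p^\beta.\tag{14}$$

On a forest this holds with $\epsilon=0$. Indeed, $S$ can be split into two nonempty parts separated by at most one edge. Their mutual information is at most $I'$, and induction applies.

In general, fix $r$ and $\zeta$, and let $b$ bound the size of a ball of radius $r$. A graph with girth $g$ and average degree $\bar d\ge2$ has at least $(\bar d-1)^{\lfloor(g-1)/2\rfloor}$ nodes [27]. For small $\beta$, the $r$-neighborhood of $S$ therefore becomes a forest after deleting at most $\zeta b|S|$ edges. These deletions affect the $r$-balls of at most $\zeta b^2|S|$ nodes.

Expand $T(S)$ by the chain rule. By (11), each unaffected term exceeds its counterpart in the forest by at most $\omega(r)+o(1)$. Taking $r$ large and then $\zeta$ small proves (14).

*Part 1.* In a uniformly random order, let $\iota_u$ be the average mutual information between $u$ and its predecessors. Then $T(S)\le\sum_{u\in S}\iota_u$, with equality for $S=V$. Each layer is locally the $d$-regular tree, so by (11) all the $\iota_u$ agree up to $o(1)$.

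At every coupling $\lambda'\le\lambda$, edge correlations equal $\tanh\lambda'+o(1)$. Integrating the derivative of the log-partition function gives $T(V)=(dI_\lambda+o(1))p$. Together with (14), this shows that $T(S)\le(dI_\lambda+o(1))(|S|-1)$ for all nonempty $S$.

The monotone coupling of $P_\ell$ and $P_\ell^+$ has $o(p)$ expected disagreements. By Fano's inequality, uniformly over partitions,

$$h[\mathcal P]=p\log4-\sum_{C\in\mathcal P}T(C)+o(p).$$

Thus both $\{V\}$ and the partition into singletons minimize $\Phi_{dI_\lambda}$ up to $o(p)$. Applying Lemma 2 to each of them proves part 1.

*Part 2.* The lower bound follows from (14) and Theorem 3. For the upper bound, put $\theta=\tanh\lambda$ and declare an edge when the empirical correlation is at least $\theta-\epsilon$. Pool the samples if the layers are identical.

Each edge passes with probability $1-o(1)$. The $O_r(p)$ nonedges within layer distance $r$ have correlation at most $\theta^2+o(1)$, so each passes with probability $o(1)$. Every other pair has correlation $O(\omega(r))$. If $\rho<I'$, then for small $\epsilon$ and large $r$, Chernoff's bound makes its passing probability $o(1/p)$. ∎

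## VII. Conclusion

For single-domain pairs of bounded-degree Ising models with known shape, secret key capacities determine which edges can be found at a given sample size, up to a negligible fraction. On regular pairs of logarithmic girth in the uniqueness regime, the relevant sets are large, and low-order estimators cannot reach this limit.

Three restrictions remain. Shapes that split into several independently ordered domains are not covered. Outside weak coupling, intermediate edit distances are determined only within a factor $4d$. Finally, Theorem 3 concerns the onset of recovery for a specified class of estimators, and is not an unconditional lower bound on running time.

## References

[1] S. Sihag and A. Tajer, "Approximate recovery of Ising models with side information," *Proc. IEEE ISIT*, 2020.

[2] N. P. Santhanam and M. J. Wainwright, "Information-theoretic limits of selecting binary graphical models in high dimensions," *IEEE Trans. Inf. Theory*, 2012.

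[3] J. Scarlett and V. Cevher, "On the difficulty of selecting Ising models with approximate recovery," *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

[4] A. Gangrade, B. Nazer, and V. Saligrama, "Limits on testing structural changes in Ising models," arXiv:2011.03678.

[5] J. Arroyo, C. E. Priebe, and V. Lyzinski, "Graph matching between bipartite and unipartite networks: To collapse, or not to collapse, that is the question," *IEEE Trans. Netw. Sci. Eng.*, 2021.

[6] D. Z. Lee, F. Pernice, A. Rajaraman, and I. Zadik, "The fundamental limits of recovering planted subgraphs," arXiv:2503.15723.

[7] Z. Hou and J. Liu, "Recovery thresholds for hidden weighted sparse graphs," arXiv:2606.14335.

[8] W. Huleihel, "Recovery of planted subgraphs," arXiv:2607.00897.

[9] O. E. Dai, D. Cullina, and N. Kiyavash, "Database alignment with Gaussian features," arXiv:1903.01422.

[10] "Matching Gaussian databases with unknown geometry: From database alignment to graph alignment," arXiv:2612.35029.

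[11] R. K. Raman and L. R. Varshney, "Universal joint image clustering and registration using partition information," arXiv:1701.02776.

[12] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, 2004.

[13] C. Chan et al., "Multivariate mutual information inspired by secret-key agreement," *Proc. IEEE*, 2015.

[14] C. Chan et al., "Info-clustering: A mathematical theory for data clustering," *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, 2016.

[15] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, 2008.

[16] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[17] O. Häggström, J. Jonasson, and R. Lyons, "Coupling and Bernoullicity in random-cluster and Potts models," *Bernoulli*, 2002.

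[18] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[19] D. Kunisky, "Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing," *Ann. Statist.*, 2025.

[20] D. Weitz, "Counting independent sets up to the tree threshold," *Proc. ACM STOC*, 2006.

[21] A. Montanari, E. Mossel, and A. Sly, "The weak limit of Ising models on locally tree-like graphs," *Probab. Theory Relat. Fields*, 2012.

[22] F. Cesi, G. Guadagni, F. Martinelli, and R. H. Schonmann, "On the two-dimensional stochastic Ising model in the phase coexistence region near the critical point," *J. Stat. Phys.*, 1996.

[23] A. Pisztora, "Surface order large deviations for Ising, Potts and percolation models," *Probab. Theory Relat. Fields*, 1996.

[24] T. Bodineau, "Slab percolation for the Ising model" and "Translation invariant Gibbs states for the Ising model," *Probab. Theory Relat. Fields*, 2005 and 2006.

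[25] M. Aizenman, H. Duminil-Copin, and V. Sidoravicius, "Random currents and continuity of Ising model's spontaneous magnetization," *Commun. Math. Phys.*, 2015.

[26] M. E. Fisher, "Critical temperatures of anisotropic Ising lattices. II. General upper bounds," *Phys. Rev.*, 1967.

[27] N. Alon, S. Hoory, and N. Linial, "The Moore bound for irregular graphs," *Graphs Combin.*, 2002.
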